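# Policy Gradient Control for Polytopic LPV Systems: Logarithmic Regret Against Uniformly Stabilizing Gain Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a dynamic state-feedback controller that optimizes the linear quadratic regulator (LQR) cost of a linear parameter-varying (LPV) system along its actual parameter trajectory. The plant is polytopic with a constant input matrix, and the parameter is measured and may vary arbitrarily fast. The cost has positive definite weights and is averaged over white noise. The benchmark is the best polytopic gain schedule in hindsight, among those that obey prescribed bounds on gain, overshoot, and decay rate along the trajectory. Whenever such a schedule exists for all time, the controller is uniformly exponentially stabilizing, and its cost up to time $T$ exceeds the benchmark by $O(\log T)$. This rate is optimal. Neither a stabilizing initial gain nor a common quadratic Lyapunov function is required. For fixed bounds and a fixed number of vertices, the controller order is polynomial in the state dimension and independent of $T$. The controller is a Newton-type policy gradient flow on the numerator and denominator of a matrix-fraction gain.

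## I. Introduction

Gain scheduling is the standard way to control a linear plant whose matrices depend on a measured parameter. A gain is designed for each operating point, and the parameter selects among these gains online. When the parameter moves quickly, the frozen-time designs can be misleading. They may lose stability [2], and even when they retain it, their cost may be far from optimal (see Section V).

Gießler, Strehle, Illerhaus, and Hohmann [1] asked for an LPV controller that minimizes the LQR cost and guarantees stability at the same time. They let the gain follow a projected policy gradient flow of the frozen-time cost. Stability comes from confining the gain to a precomputed box of gains that share a quadratic Lyapunov function. Their optimality results concern constant parameters.

We address the time-varying form of their question. Can a policy gradient flow stabilize the plant by itself and perform as well as the gain schedule that would have been chosen with the whole parameter trajectory in hand?

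### A. Literature Review

Convex LPV synthesis uses the substitution $K=WY^{-1}$ [3] and minimizes an upper bound on the cost. For discrete-time switched systems, Lyapunov matrices that depend on past modes remove the conservatism of stabilization conditions [4]. These designs are made offline and do not learn from the realized trajectory.

Policy gradient methods converge globally for a single time-invariant plant [5], [6]. For a schedule shared by frozen-time plants, Shakeri, Baranyi, and Mesbahi [7] exhibit spurious local minima. They show that the cost would be star-convex if its gradient were evaluated with the covariance of the unknown optimal schedule. They then prove convergence under an assumed bound on the covariance mismatch.

For time-varying plants, Lin et al. [8] analyze online policy gradients over a contractive policy class. For nonconvex costs, they bound the accumulated squared gradient. Global regret bounds are available against convex disturbance-action policies [9].

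Minasyan, Gradu, Simchowitz, and Hazan [10] show that these convex policies do not cover state feedback when the plant varies. They prove that planning over state-feedback gains is NP-hard and give an inefficient learning algorithm. They leave open whether an efficient learner using a larger policy class exists. Our result is a positive answer of this kind for measured dynamics and white noise. It does not cover their setting of unknown dynamics and adversarial disturbances.

Logarithmic regret is known for time-invariant plants [11], [12]; see also [13]. We know of no such bound against gain schedules under arbitrary parameter variation with a controller of polynomial order.

Several ingredients below are borrowed. These are the cost-difference identity [5], [7], forward sensitivities [8], the online Newton metric [14] and its use against memory effects [12], distance penalties for constraints [15], discounting of unstable gains [16], smooth projection [17], and iterated-integral expansions [18]. Our blending of two gains is a covariance version of the mixing of occupation measures [19].

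### B. Contributions

The results hold for polytopic plants with $q$ vertices, $n$ states, and a constant input matrix. A known number $\kappa$ bounds the plant data and the gains, overshoots, and time constants of the benchmark schedules.

1. We show that the covariance of every benchmark schedule is a linear function of finitely many online signals, up to a small *relative* error and a decaying transient (Lemma 3). Because the error is relative, no assumption on the covariance mismatch is needed, and the controller need not grow with the horizon.
2. We construct a controller of order at most $(2n\kappa)^{O(\kappa^8\log q)}$. It is uniformly exponentially stabilizing and has regret $O(\log T)$ along every trajectory that admits a benchmark schedule for all time (Theorem 1). The regret constant obeys the same bound as the order if such a schedule is supplied. Otherwise it is at most exponential in that bound.
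3. We prove that regret of order $\log T$ is unavoidable, already for a scalar plant with two vertices (Theorem 2).

### C. Paper Organization

Section II collects preliminaries. Section III states the objective and defines the controller. Section IV contains the stability and regret analysis, Section V gives two analytical examples, and Section VI concludes. The lower bound is proved in the Appendix.

### D. Notation

The spectral or induced norm is $\|\cdot\|$. The Euclidean or Frobenius norm is $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. The length of an interval $\mathcal I$ is $|\mathcal I|$, and $\mathbb S^n$ denotes the symmetric $n\times n$ matrices. We write $\operatorname{sym}X=X+X^\top$ and $\operatorname{sat}x=\min\{1,\max\{0,x\}\}$. The Euclidean projection onto a closed convex set $\mathcal D$ is $\operatorname{proj}_{\mathcal D}$. Differential equations hold almost everywhere.

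## II. Preliminaries

### A. LPV Systems and Their LQR Cost

Consider

$$
\dot x=A(t)x+Bu,\qquad A(t)=\sum_{i=1}^q\lambda_i(t)A_i, \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $m\le n$, and $q\ge2$. The parameter $\lambda$ is any measurable function with values in the unit simplex. The input is scaled so that its LQR weight is the identity, and $Q$ is the state weight.

For a feedback $u=-K(t)x$, let $\Phi_K(t,s)$ be the transition matrix of $A-BK$, and put $Q_K=Q+K^\top K$. The cost on $\mathcal I=[t_0,t_1]$ is

$$
J_{\mathcal I}(K)=\int_{\mathcal I}\operatorname{tr}(Q_KY_K)\,dt,\qquad
\dot Y_K=\operatorname{sym}\big((A-BK)Y_K\big)+I,\quad Y_K(t_0)=0. \tag{2}
$$

This is the expected LQR cost when (1) starts at rest and is driven by unit white noise independent of $\lambda$. For a constant parameter and a constant stabilizing gain, $J_{[0,T]}(K)/T$ tends to the objective $\operatorname{tr}P_K$ of [1]. Here $P_K$ solves $\operatorname{sym}(P_K(A-BK))+Q_K=0$.

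### B. Covariances as Lyapunov Matrices

**Lemma 1.** Let $\|F(t)\|\le a$ with $a\ge1$, and let $\Psi$ be the transition matrix of $F$. If $\dot\Sigma=\operatorname{sym}(F\Sigma)+I$ and $\Sigma(0)=I$, then $\Sigma\succeq I/(2a)$. If also $\Sigma\preceq\bar sI$ at all times, then

$$
\|\Psi(t,s)\|^2\le2a\bar s\,e^{-(t-s)/\bar s}\qquad(t\ge s\ge0).
$$

*Proof.* The lower bound follows from variation of constants and $\Psi(t,s)\Psi(t,s)^\top\succeq e^{-2a(t-s)}I$. Along $\dot x=Fx$,

$$
\tfrac{d}{dt}\,x^\top\Sigma^{-1}x=-|\Sigma^{-1}x|^2\le-x^\top\Sigma^{-1}x/\bar s .
$$

Integration and the two bounds on $\Sigma$ give the second claim. ∎

### C. Smooth Projection

For a radius $r>0$ and a metric $S\succ0$, define, following [17],

$$
\operatorname{Proj}_S(\theta,v)=v-\operatorname{sat}\!\Big(\frac{|\theta|}{r}-1\Big)\frac{\max\{\langle\theta,v\rangle,0\}}{\langle\theta,S^{-1}\theta\rangle}\,S^{-1}\theta .
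$$

The correction is zero for $|\theta|\le r$, and the map is locally Lipschitz. If $\dot\theta=\operatorname{Proj}_S(\theta,-S^{-1}g)$ and $\theta(0)=0$, then for all $|\theta'|\le r$,

$$
|\theta|\le2r,\qquad |S^{1/2}\dot\theta|\le|S^{-1/2}g|,\qquad
\langle\theta-\theta',S\dot\theta\rangle\le-\langle g,\theta-\theta'\rangle. \tag{3}
$$

The first bound holds because the correction cancels any outward velocity when $|\theta|\ge2r$. The second holds because it removes a fraction of an $S$-orthogonal component. The third uses $\langle\theta-\theta',\theta\rangle\ge0$ for $|\theta|\ge r$.

## III. Problem Formulation and Approach

The first assumption is in force throughout.

**Assumption 1.** The plant data are known, and $\lambda(t)$ is measured at time $t$. A number $\kappa\ge1$ is given with $\|A_i\|\le\kappa$, $\|B\|\le\kappa$, and $\kappa^{-1}I\preceq Q\preceq\kappa I$.

**Definition 1 (Benchmark schedules).** For a trajectory $\lambda$ and an interval $\mathcal I$, let $\mathcal L(\mathcal I)$ be the set of schedules $L(t)=\sum_i\lambda_i(t)L_i$ with $\|L_i\|\le\kappa$ and

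$$
\|\Phi_L(t,s)\|^2\le\kappa e^{-(t-s)/\kappa}\qquad\text{for all }s\le t\text{ in }\mathcal I. \tag{4}
$$

**Assumption 2.** Along the realized trajectory, $\mathcal L([0,\infty))$ is nonempty.

For a quadratically stabilizable plant and large $\kappa$, Assumption 2 holds along every trajectory. It does not, however, require a common Lyapunov matrix, or even stabilizable frozen-time systems.

**Objective 1.** Generate a gain causally from $\lambda$ by an ordinary differential equation. Under Assumption 2, the gain should make (1) uniformly exponentially stable. Its *regret*, the excess of its cost on $[0,T]$ over $\inf_{L\in\mathcal L([0,T])}J_{[0,T]}(L)$, should grow as slowly as possible.

To define the controller, set

$$
M=5n\kappa^5,\qquad \Gamma=123\sqrt n\,\kappa^6,\qquad \nu=32\kappa^7,\qquad \zeta=\frac1{256\kappa^8}.
$$

In $\mathbb E=\mathbb R^{m\times n}\times\mathbb S^n$, let

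$$
\mathcal D_0=\big\{(W,Y):\ |W|\le2\sqrt n\,\kappa^3,\ \ (10\kappa^2)^{-1}I\preceq Y\preceq2\kappa^2I\big\}.
$$

Let $\mathcal D$ be the closed $(20\kappa^2)^{-1}$-neighborhood of $\mathcal D_0$. These sets only bound the size of the gain and impose no stability constraint. For a gain $K$, define the linear map $\mathcal N_K(W,Y)=W-KY$ on $\mathbb E$.

The flow below uses a depth $h\ge1$ and constants $r,\mu,\sigma_0>0$. Section IV fixes them as functions of $n,q,\kappa$. Words $w$ are finite sequences over $\{1,\dots,q\}$, with length $|w|$.

**Definition 2 (Matrix-fraction policy gradient flow).** Let $\alpha\in(0,1]$, $\Lambda\ge1$, and $\sigma\in\{0,\sigma_0\}$. The flow has the states $\Sigma$, $(\xi_w)_{|w|\le h}$, $Z$, $\theta$, and $S$.

*Gain.* Stack the entries of all $\lambda_i\Sigma$ and $\lambda_i\xi_w$ in a feature vector $\varphi$. The state $\theta$ is a linear map from the feature space to $\mathbb E$. Set

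$$
(W,Y)=\operatorname{proj}_{\mathcal D}(\theta\varphi),\qquad K=WY^{-1},\qquad b=\theta\varphi-\operatorname{proj}_{\mathcal D_0}(\theta\varphi). \tag{5}
$$

*Discounted covariance.* With $\chi=\operatorname{sat}(\operatorname{tr}\Sigma/M-1)$, $\gamma=\Gamma\chi$, and $F=A-BK-\frac\gamma2I$,

$$
\dot\Sigma=\operatorname{sym}(F\Sigma)+I,\qquad\Sigma(0)=I. \tag{6}
$$

*Filters.* With the input $y=(K\Sigma,\gamma\Sigma,\lambda_1\Sigma,\dots,\lambda_q\Sigma)$ and zero initial values,

$$
\dot\xi_\emptyset=-\nu\xi_\emptyset+y,\qquad \dot\xi_{iw}=-\nu\xi_{iw}+\nu\lambda_i\xi_w . \tag{7}
$$

*Gradient.* For a direction $\vartheta$ in the space of $\theta$, put

$$
U_t\vartheta=\mathcal N_{K(t)}(\vartheta\varphi(t)),\qquad V_t\vartheta=\big(U_t\vartheta,\ \langle b(t),\vartheta\varphi(t)\rangle\big).
$$

The linear map $Z$, with values in $\mathbb R^{n\times n}$, and the vector $g$ are defined by

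$$
\dot Z\vartheta=F(Z\vartheta)+(Z\vartheta)F^\top+B\,U_t\vartheta,\qquad Z(0)=0, \tag{8}
$$

$$
\langle g,\vartheta\rangle=2(1+\Lambda\chi)\big(\langle K,U_t\vartheta\rangle-\langle Q_K,Z\vartheta\rangle\big)+\mu\Lambda\langle b,\vartheta\varphi\rangle. \tag{9}
$$

*Update.* Starting from $\theta(0)=0$ and $S(0)=I/\alpha$,

$$
\dot\theta=\operatorname{Proj}_S(\theta,-S^{-1}g),\qquad\dot S=\sigma V_t^*V_t . \tag{10}
$$

**Remark 1.** In steady state with $\chi=0$ and $b=0$, the right side of (9) is $2\langle K-B^\top P_K,U_t\vartheta\rangle$. The derivative of $K$ in the direction $\vartheta$ is $(U_t\vartheta)Y^{-1}$. Hence $g$ is the LQR policy gradient with the closed-loop covariance replaced by the denominator $Y$ of the gain.

The discount in (6) keeps the flow well defined when $K$ is destabilizing. The controller hands the discounted part of the covariance to a backup gain.

**Definition 3 (Dynamic state-feedback controller).** Given the flow and a causal backup gain $K_0(t)$, let

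$$
\dot\Xi=\operatorname{sym}\big((A-BK_0)\Xi\big)+\gamma\Sigma,\qquad\Xi(0)=0, \tag{11}
$$

$$
u=-\bar Kx,\qquad\bar K=(K\Sigma+K_0\Xi)(\Sigma+\Xi)^{-1}. \tag{12}
$$

If no stabilizing schedule is known, $K_0$ is the gain of a second copy of the flow. No controller state depends on $x$.

## IV. Stability and Optimality Analysis

Subsection A bounds the flow, and Subsection B represents the benchmark covariances in its features. Subsection C derives a cost inequality, from which Subsection D obtains both stability and the regret bound. Subsection E shows that the rate is optimal.

The letter $c$ denotes positive constants bounded by a fixed polynomial in $n$ and $\kappa$. The letter $C$ denotes constants bounded by a fixed polynomial in $n$, $\kappa$, and $(2q)^h$. Their values may change between occurrences. They never depend on $\lambda$, $L$, $\alpha$, $\Lambda$, or the time interval. The radius is $r=c(2q)^{h+2}$, with the constant given by Lemma 3.

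### A. Boundedness of the Flow

**Lemma 2.** The flow has a unique solution on $[0,\infty)$ for every $\lambda$. With $\Psi$ the transition matrix of $F$,

$$
|K|\le60\sqrt n\,\kappa^5,\quad \Sigma\succeq\frac{I}{2\Gamma},\quad\operatorname{tr}\Sigma\le2M,\quad\|\Psi(t,s)\|^2\le c\,e^{-(t-s)/(2M)}. \tag{13}
$$

Moreover, $\sum_{|w|=k}|\xi_w|\le c$ for each $k$, and $|\varphi|,|b|,|V_t|\le C$.

*Proof.* On $\mathcal D$ we have $|W|\le3\sqrt n\,\kappa^3$ and $Y\succeq I/(20\kappa^2)$, which bounds $K$. Therefore $2\|A-BK\|\le\Gamma-1$ and $\|F\|\le\Gamma$.

Equation (6) preserves positive definiteness. When $\operatorname{tr}\Sigma\ge2M$, it gives $\frac d{dt}\operatorname{tr}\Sigma\le-\operatorname{tr}\Sigma+n<0$. Lemma 1 now yields (13).

Since $\sum_i\lambda_i=1$, induction in (7) gives $\sum_{|w|=k}|\xi_w|\le\sup|y|/\nu\le c$. Together with (3), this bounds $\varphi$, $b$, $V_t$, and $Z$. The metric $S$ is nondecreasing and grows at most linearly. The right side of the system is locally Lipschitz in the state, uniformly in $\lambda$, so the solution is unique and global. ∎

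### B. Representation of the Benchmark Covariance

In this subsection and the next, fix $\mathcal I=[t_0,t_1]$ and $L\in\mathcal L(\mathcal I)$. Let $Y_L$ be as in (2), and put

$$
\Delta=K-L,\qquad t_*=t_0+2\kappa h,\qquad\mathcal I_*=[t_*,t_1].
$$

By (4) and $\|A-BL\|\le2\kappa^2$, on $\mathcal I_*$ we have

$$
(5\kappa^2)^{-1}I\preceq Y_L\preceq\kappa^2I,\qquad j:=\operatorname{tr}(Q_LY_L)\le2n\kappa^4. \tag{14}
$$

Define

$$
\epsilon(t)=e^{-(t-t_*)/(2M)},\qquad(\mathcal Fv)(t)=\int_{t_*}^te^{-(t-s)/(2M)}v(s)\,ds .
$$

The operator $\mathcal F$ has norm at most $2M$ on $L^1(\mathcal I_*)$, $L^2(\mathcal I_*)$, and $L^\infty(\mathcal I_*)$.

**Lemma 3.** There is a constant map $\theta_L$ with $|\theta_L|\le c(2q)^{h+2}$ such that $\theta_L\varphi=(L\hat Y,\hat Y)$, where $\hat Y(t)\in\mathbb S^n$ satisfies

$$
\|\hat Y-Y_L\|\le c\,e^{-\zeta h}\big(\mathcal F(|\Delta|+\chi)+\epsilon\big)\qquad\text{on }\mathcal I_*. \tag{15}
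$$

*Proof.* **Construction.** Let $\mathcal A_iX=(A_i-BL_i)X+X(A_i-BL_i)^\top$ and $\mathcal A(t)=\sum_i\lambda_i(t)\mathcal A_i$. On complex matrices with the spectral norm, $\|\mathcal A_i\|\le4\kappa^2$. By (4), the evolution operator of $\mathcal A$ on $\mathcal I$ has norm at most $\kappa e^{-(t-s)/\kappa}$.

Subtracting (6) from the equation for $Y_L$ gives

$$
\tfrac d{dt}(Y_L-\Sigma)=\mathcal A(Y_L-\Sigma)+f,\qquad f=\operatorname{sym}(B\Delta\Sigma)+\gamma\Sigma. \tag{16}
$$

We have $\|f\|\le c(|\Delta|+\chi)$, which is bounded by a constant $c$. Also, $f=\mathcal My$ for a constant linear map $\mathcal M$ into $\mathbb S^n$, because $\Delta\Sigma=K\Sigma-\sum_iL_i(\lambda_i\Sigma)$.

Put $T_i=\mathrm{Id}+\mathcal A_i/\nu$, so that $\|T_i\|\le2$. Set $T_\emptyset=\mathrm{Id}$ and $T_{iw}=T_iT_w$, and define

$$
X_k=\sum_{|w|=k}T_w\mathcal M\xi_w,\qquad\hat Y=\Sigma+\sum_{k=0}^hX_k .
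$$

Each $\lambda_i\hat Y$ is a constant linear function of $\varphi$. So is $(L\hat Y,\hat Y)=\sum_i(L_i\lambda_i\hat Y,\lambda_i\hat Y)$, and this defines $\theta_L$. It has at most $2q^{h+2}$ blocks, each of Frobenius norm at most $c\,2^h\sqrt q$. This proves the bound on $|\theta_L|$.

By (7),

$$
\dot X_0=-\nu X_0+f,\qquad\dot X_k=-\nu X_k+(\nu+\mathcal A)X_{k-1}\quad(k\ge1). \tag{17}
$$

Let $\tilde X_k$, for all $k\ge0$, solve (17) with $\tilde X_k(t_0)=0$.

**Truncation.** For $z\in\mathbb C$, let $X(z,t)$ solve

$$
\dot X=\big(z\mathcal A-\nu(1-z)\big)X+f,\qquad X(z,t_0)=0 .
$$

This function is entire in $z$, and its Taylor coefficients are the $\tilde X_k(t)$.

Write $z\mathcal A=\mathcal A+(z-1)\mathcal A$ and $d=|z-1|$. By Gronwall's inequality, the evolution operator of this equation has norm at most $\kappa e^{\eta(t-s)}$, where

$$
\eta=-\frac1\kappa+4\kappa^3d-\nu\operatorname{Re}(1-z)
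=-\frac1\kappa+\Big(4\kappa^3d-\frac{\nu d^2}2\Big)+\frac\nu2(|z|^2-1).
$$

The middle term is at most $8\kappa^6/\nu=1/(4\kappa)$. On the circle $|z|=e^\zeta$, the last term is at most $2\nu\zeta=1/(4\kappa)$. On that circle, therefore,

$$
\|X(z,t)\|\le\bar f(t):=\kappa\int_{t_0}^te^{-(t-s)/(2\kappa)}\|f(s)\|\,ds .
$$

Cauchy's estimate gives $\|\tilde X_k\|\le e^{-\zeta k}\bar f$, and hence

$$
\Big\|X(1,t)-\sum_{k=0}^h\tilde X_k(t)\Big\|\le\zeta^{-1}e^{-\zeta h}\bar f(t). \tag{18}
$$

**Initial values.** By (16), $\|Y_L-\Sigma-X(1,t)\|\le c\,e^{-(t-t_0)/\kappa}$.

The signals $\mathcal M\xi_w$ solve (7) with the bounded input $f$, where $L(t)=\sum_i\lambda_i(t)L_i$ is used for all $t\ge0$. As in Lemma 2, $\sum_{|w|=k}\|\mathcal M\xi_w\|\le c$, so $\|X_k(t_0)\|\le c\,2^k$.

The differences $X_k-\tilde X_k$ solve (17) with $f=0$. Since $\|\nu+\mathcal A\|\le2\nu$, the sum $\sum_{k\le h}4^{-k}\|X_k-\tilde X_k\|$ decays at least at the rate $\nu/2$. Combining these facts with (18),

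$$
\|\hat Y-Y_L\|\le\zeta^{-1}e^{-\zeta h}\bar f+c\,4^he^{-(t-t_0)/\kappa}.
$$

On $\mathcal I_*$, the last term is at most $c(4e^{-2})^h\epsilon\le c\,e^{-\zeta h}\epsilon$. Splitting the integral in $\bar f$ at $t_*$ gives $\bar f\le c(\mathcal F(|\Delta|+\chi)+\epsilon)$. This proves (15). ∎

**Remark 2.** An absolute error in (15) would lead to a regret bound linear in $T$. Here the filters are driven by the flow's own gain and covariance, so the error is proportional to the recent mismatch $\Delta$. It enters the cost multiplied by $\Delta$ once more. The curvature of the LQR cost then absorbs it at a fixed depth $h$.

### C. A Cost Inequality for the Flow

**Proposition 1.** The constants $h$, $\mu$, and $\sigma_0$ can be chosen, with $h=O(\kappa^8\log(2n\kappa))$, so that for every $\lambda$, every interval $\mathcal I$, and every $L\in\mathcal L(\mathcal I)$,

$$
\int_{\mathcal I}\big(\operatorname{tr}(Q_K\Sigma)+\Lambda\chi\big)dt\le J_{\mathcal I}(L)+C\Lambda^2E \tag{19}
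$$

in each of the following cases:

- (a) $\sigma=0$, with $E=1/\alpha+\alpha|\mathcal I|$;
- (b) $\sigma=\sigma_0$, $\alpha=1$, and $\mathcal I=[0,T]$, with $E=\log(2+T)$.

*Proof.* The part of $\mathcal I$ before $t_*$ contributes at most $C\Lambda$ to the left side. We may thus assume $t_*<t_1$. Integrals without limits are over $\mathcal I_*$. Write

$$
k=\operatorname{tr}(Q_K\Sigma),\qquad\omega=1+\Lambda\chi\le2\Lambda,\qquad\vartheta=\theta-\theta_L .
$$

**Step 1: Cost difference.** Let $P(t,s)=\Psi(t,s)^\top Q_K(t)\Psi(t,s)$. For a matrix function $D$, define

$$
\mathcal G_t[D]=2\langle K(t),D(t)\rangle-2\int_{t_*}^t\langle B^\top P(t,s),D(s)\rangle\,ds .
$$

By (13),

$$
|\mathcal G_t[D]|\le c\big(|D|+\mathcal F|D|\big)(t). \tag{20}
$$

Equation (16) can also be written as

$$
\tfrac d{dt}(Y_L-\Sigma)=\operatorname{sym}\big(F(Y_L-\Sigma)\big)+\operatorname{sym}(B\Delta Y_L)+\gamma Y_L .
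$$

Apply variation of constants from $t_*$, take the inner product with $Q_K(t)$, and drop the nonnegative contribution of $\gamma Y_L$. This gives

$$
\operatorname{tr}(Q_KY_L)-k\ge2\int_{t_*}^t\langle B^\top P(t,s),(\Delta Y_L)(s)\rangle\,ds-c\epsilon .
$$

Moreover, $\operatorname{tr}(Q_KY_L)=j+2\langle K,\Delta Y_L\rangle-\operatorname{tr}(\Delta Y_L\Delta^\top)$. With (14), we obtain

$$
\mathcal G_t[\Delta Y_L]\ge k-j+\frac{|\Delta|^2}{5\kappa^2}-c\epsilon. \tag{21}
$$

**Step 2: Comparison with the gradient.** By (15), $\|\hat Y-Y_L\|\le ce^{-\zeta h}$. Take $h$ large enough that this is at most $(10\kappa^2)^{-1}$. Then $\theta_L\varphi\in\mathcal D_0$, and convexity of $\mathcal D_0$ gives

$$
p:=\langle b,\vartheta\varphi\rangle\ge|b|^2 .
$$

Let $d=\theta\varphi-(W,Y)$. It satisfies $|d|\le|b|$ and vanishes unless $|b|>(20\kappa^2)^{-1}$. Hence $|d|\le20\kappa^2p$.

Since $\mathcal N_K(W,Y)=0$ and $\mathcal N_K(L\hat Y,\hat Y)=-\Delta\hat Y$,

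$$
U_s\vartheta(s)=\big(\mathcal N_Kd+\Delta\hat Y\big)(s). \tag{22}
$$

This identity is the purpose of the matrix fraction: the denominator of the flow drops out, and the denominator of the benchmark remains. With $a=|\Delta|\,\|\hat Y-Y_L\|$, it implies

$$
|U_s\vartheta(t)-(\Delta Y_L)(s)|\le a(s)+c\,p(s)+|U_s(\theta(t)-\theta(s))| .
$$

Now solve (8) by variation of constants and insert the result in (9). The times before $t_*$ contribute at most $C\omega\epsilon$ in absolute value, so

$$
\langle g,\vartheta\rangle\ge\omega\,\mathcal G_t[s\mapsto U_s\vartheta(t)]-C\omega\epsilon+\mu\Lambda p .
$$

By (20) and (21),

$$
\langle g,\vartheta\rangle\ge\omega\Big(k-j+\frac{|\Delta|^2}{5\kappa^2}-c(a+\mathcal Fa)\Big)
+\Lambda\big(\mu p-c(p+\mathcal Fp)\big)-c\Lambda\psi-C\Lambda\epsilon, \tag{23}
$$

where

$$
\psi(t)=\int_{t_*}^te^{-(t-s)/(2M)}|U_s(\theta(t)-\theta(s))|\,ds .
$$

**Step 3: Choice of $h$ and $\mu$.** From (15), the boundedness of $\Delta$, and the bounds on $\mathcal F$,

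$$
\sup(a+\mathcal Fa)\le ce^{-\zeta h},\qquad
\int(a+\mathcal Fa)\le ce^{-\zeta h}\Big(1+\int|\Delta|^2+\int\chi\Big).
$$

The constants $c$ do not depend on $h$. We can therefore fix $h=\lceil\zeta^{-1}\log c\rceil$, with $c$ large enough for Step 2, so that the term $c(a+\mathcal Fa)$ in (23) has two properties. It is at most $1$ pointwise, and its integral is at most

$$
1+\frac1{10\kappa^2}\int|\Delta|^2+\int\chi .
$$

If $\chi>0$, then $k\ge M/\kappa\ge j+3$. Thus the part of the first term of (23) that carries the weight $\Lambda\chi$ is at least $2\Lambda\chi$. Since $\Lambda\ge1$, the integral of that first term is at least

$$
\int\Big(k-j+\frac{|\Delta|^2}{10\kappa^2}+\Lambda\chi\Big)-1 .
$$

Next, fix $\mu=1+c(1+2M)$, with $c$ taken from the second term of (23). The integral of that term is then at least $\int p$.

**Step 4: Motion of $\theta$.** Let $\ell(t)=|V_tS(t)^{-1/2}|$, so that $\ell\le C\sqrt\alpha$. Since $S$ is nondecreasing, $\|V_sS(t)^{-1/2}\|\le\ell(s)$ for $s\le t$. Equations (3), (8), (9), and (13) give

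$$
v:=|S^{1/2}\dot\theta|\le|S^{-1/2}g|\le c\Lambda(\ell+\mathcal F\ell+C\epsilon).
$$

Also, $|U_s(\theta(t)-\theta(s))|\le\ell(s)\int_s^tv$. Exchanging the order of integration yields $\psi\le\mathcal F(v\,\mathcal F\ell)$. By the Cauchy–Schwarz inequality,

$$
\int\psi\le C\Lambda\Big(1+\int\ell^2\Big).
$$

Integrating (23), we conclude that

$$
\int\Big(k-j+\Lambda\chi+\frac{|\Delta|^2}{10\kappa^2}+p\Big)\le\int\langle g,\vartheta\rangle+C\Lambda^2\Big(1+\int\ell^2\Big). \tag{24}
$$

**Step 5: The potential.** By (3) and (10),

$$
\frac d{dt}\,\frac12\langle\vartheta,S\vartheta\rangle\le-\langle g,\vartheta\rangle+\frac\sigma2|V_t\vartheta|^2 .
$$

Identity (22), together with $|d|^2\le p\le C$, shows that $|V_t\vartheta|^2\le C(|\Delta|^2+p)$. Fix $\sigma_0=1/C$, with $C$ large enough that

$$
\frac{\sigma_0}2|V_t\vartheta|^2\le\frac{|\Delta|^2}{10\kappa^2}+p .
$$

Then (24) becomes

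$$
\int(k-j+\Lambda\chi)\le\frac92r^2\|S(t_*)\|+C\Lambda^2\Big(1+\int\ell^2\Big).
$$

In case (a), $S=I/\alpha$ and $\ell^2\le C\alpha$. In case (b), $\|S(t)\|\le1+Ct$ and $\sigma_0\ell^2=\frac d{dt}\log\det S$. Hence $\|S(t_*)\|\le C$ and $\int\ell^2\le C\log(2+T)$. Since $\int j\le J_{\mathcal I}(L)$, both cases give (19). ∎

With this choice of $h$, each constant $C$ is at most $(2n\kappa)^\beta$, where

$$
\beta=\beta_0\kappa^8\log q \tag{25}
$$

and $\beta_0$ is a sufficiently large absolute constant.

### D. Stability and Regret of the Closed-Loop System

Call $K_0$ an *$H$-backup*, where $H\ge1$, if

$$
|K_0(t)|\le60\sqrt n\,\kappa^5,\qquad\|\Phi_{K_0}(t,s)\|^2\le He^{-(t-s)/H}\qquad(t\ge s\ge0). \tag{26}
$$

Every member of $\mathcal L([0,\infty))$ is a $\kappa$-backup. The flow produces a backup without knowing such a member.

**Proposition 2.** There are $\Lambda_0\le C$ and $H\le e^C$ with the following property. Under Assumption 2, the gain of the flow with $\sigma=0$, $\Lambda=\Lambda_0$, and $\alpha=\Lambda_0^{-2}$ is an $H$-backup.

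*Proof.* Apply case (a) of Proposition 1 on $[s,t]$, and use $J_{[s,t]}(L)\le2n\kappa^4(t-s)$. This gives

$$
\int_s^t\chi\le C\Lambda_0^3+\frac{2n\kappa^4+C}{\Lambda_0}(t-s).
$$

Choose $\Lambda_0=4M\Gamma(2n\kappa^4+C)$. Then $\int_s^t\gamma\le C+(t-s)/(4M)$. Since $\Phi_K(t,s)=\exp(\frac12\int_s^t\gamma)\,\Psi(t,s)$, (13) implies $\|\Phi_K(t,s)\|^2\le c\,e^Ce^{-(t-s)/(4M)}$. ∎

**Proposition 3.** Let $K_0$ be an $H$-backup. For a suitable choice $\Lambda=cH^2$, the controller of Definition 3 satisfies

$$
|\bar K|\le c,\qquad\|\Phi_{\bar K}(t,s)\|^2\le cH^2e^{-(t-s)/(cH^2)}. \tag{27}
$$

In both cases of Proposition 1, it also satisfies

$$
J_{\mathcal I}(\bar K)\le J_{\mathcal I}(L)+CH^4E\qquad\text{for all }L\in\mathcal L(\mathcal I). \tag{28}
$$

*Proof.* Put $X=\Sigma+\Xi$. Adding (6) and (11), and using (12), gives

$$
\dot X=\operatorname{sym}\big((A-B\bar K)X\big)+I,\qquad X(0)=I. \tag{29}
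$$

By (11) and (26), $\Xi\succeq0$ and

$$
\operatorname{tr}\Xi(t)\le2M\Gamma H\int_0^te^{-(t-s)/H}\chi(s)\,ds. \tag{30}
$$

Thus $I/(2\Gamma)\preceq X\preceq cH^2I$. The identity $\bar K=K_0+(K-K_0)\Sigma X^{-1}$ bounds $\bar K$, and Lemma 1 gives (27).

By (29), $Y_{\bar K}\preceq X$ on $\mathcal I$. Furthermore,

$$
K\Sigma K^\top+K_0\Xi K_0^\top-\bar KX\bar K^\top=(K-\bar K)\Sigma(K-\bar K)^\top+(K_0-\bar K)\Xi(K_0-\bar K)^\top\succeq0 .
$$

These two facts and (30) yield

$$
J_{\mathcal I}(\bar K)\le\int_{\mathcal I}\big(\operatorname{tr}(Q_K\Sigma)+\operatorname{tr}(Q_{K_0}\Xi)\big)
\le\int_{\mathcal I}\operatorname{tr}(Q_K\Sigma)+cH^2\Big(H+\int_{\mathcal I}\chi\Big).
$$

Take $\Lambda=cH^2$ with this last constant, which we may assume to be at least $1$. Then (19) gives (28). ∎

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold, and let $\beta$ be as in (25). There is a dynamic state-feedback controller $u=-\bar K(t)x$ of order at most $(2n\kappa)^\beta$, and a constant $C_*\le\exp((2n\kappa)^\beta)$, with the following properties. For every measurable parameter trajectory satisfying Assumption 2:

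1. The closed loop is uniformly exponentially stable:
$$
\|\Phi_{\bar K}(t,s)\|^2\le C_*e^{-(t-s)/C_*}\qquad(t\ge s\ge0).
$$
2. For every $T\ge0$,
$$
J_{[0,T]}(\bar K)\le\inf_{L\in\mathcal L([0,T])}J_{[0,T]}(L)+C_*\log(2+T). \tag{31}
$$

If a member of $\mathcal L([0,\infty))$ is supplied to the controller, one can take $C_*\le(2n\kappa)^\beta$.

*Proof.* Use Definition 3 with $\sigma=\sigma_0$ and $\alpha=1$. Take as backup the supplied schedule, for which $H=\kappa$, or else the gain of Proposition 2. Both claims follow from Proposition 3.

The dimension of $\theta$ is at most $c\,q^{h+3}$. The dimensions of all other states, in both copies of the flow, are bounded by a polynomial in this number and $n$. The order is therefore a constant of type $C$. ∎

**Remark 3.** With $\sigma=0$, the controller is a gradient flow with the constant learning rate $\alpha\in(0,1]$. It is still uniformly exponentially stabilizing. By (28), its regret on *every* interval $\mathcal I$ is at most $C_*(1/\alpha+\alpha|\mathcal I|)$. The benchmark may be chosen separately for each interval.

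**Corollary 1.** Let $\lambda$ be constant, and let the LQR gain $K^*$ of the frozen plant belong to $\mathcal L([0,\infty))$. Then the controller of Theorem 1 satisfies

$$
\frac1T\int_0^T|\bar K-K^*|^2dt=O\Big(\frac{\log T}{T}\Big).
$$

*Proof.* Let $P^*$ be the stabilizing Riccati solution. Completion of squares gives, for any bounded gain trajectory $G$,

$$
J_{[0,T]}(G)=T\operatorname{tr}P^*-\operatorname{tr}(P^*Y_G(T))+\int_0^T\operatorname{tr}\big((G-K^*)Y_G(G-K^*)^\top\big)dt .
$$

By (27), $Y_{\bar K}$ is bounded, and it is uniformly positive definite for $t\ge1$. Subtract the identities for $G=\bar K$ and $G=K^*$, and apply (31). ∎

This is convergence in mean square over time. Pointwise convergence of the gain is not claimed.

### E. Optimality of the Logarithmic Rate

**Theorem 2.** Let $n=m=1$, $q=2$, $A_1=-1$, $A_2=-2$, $B=Q=1$, and $\kappa=2$, so that Assumption 2 holds along every trajectory. There is an absolute constant $c_*>0$ with the following property. For every $T\ge1$ and every measurable causal law $\lambda\mapsto K$ that is bounded on $[0,T]$, some piecewise constant trajectory and some $L\in\mathcal L([0,T])$ satisfy

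$$
J_{[0,T]}(K)-J_{[0,T]}(L)\ge c_*\log T-1/c_* .
$$

The proof is given in the Appendix.

## V. Examples

Both examples are evaluated in closed form.

### A. Frozen-Time Designs Can Be Arbitrarily Suboptimal

Consider $\dot x=\rho(t)x+u$ with $Q=1$. The parameter alternates between $a$ and $-a$, where $a\ge3$, and stays at each value for a time $1/(2a)$. Then $|\int_s^t\rho|\le1/2$.

The constant gain $L=1$ satisfies $\Phi_L(t,s)^2\le e\cdot e^{-2(t-s)}$, so its long-run average cost is at most $e$. By Theorem 1 with $\kappa=a$, the same bound holds for the proposed controller. Three standard alternatives have costs or cost bounds that grow linearly in $a$.

- **Frozen-time LQR.** The schedule $\rho+\sqrt{a^2+1}$ places the closed-loop pole at $-\sqrt{a^2+1}$. Its average cost is $\sqrt{a^2+1}$.
- **A common Lyapunov matrix.** A constant covariance bound $Y$ requires a gain $L_+\ge a+1/(2Y)$ when $\rho=a$. The certified average cost is then at least $L_+^2Y/2\ge a$.
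- **A box of common stabilizing gains, as in [1].** Here $K(t)\ge a$. Let $\dot Y_0=-2KY_0+1$ with $Y_0(0)=0$. Then $Y_K\ge Y_0/e$, and $KY_0$ has time average $1/2$. The average cost is at least $a/(2e)$ for every learning rate.

### B. The Ordinary Projected Flow Can Be Trapped

Let the parameter be constant, and take $Q=0$, which [1] allows. Set

$$
A=\begin{bmatrix}-1&1&0\\-1&0&1\\-0.7&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\3\end{bmatrix}.
$$

For $K=[k\ \ 0\ \ 0]$, the closed-loop characteristic polynomial is $s^3+(1+k)s^2+(1+k)s+0.7+3k$. It is Hurwitz for $k\in[-0.1,2]$, because its coefficients and $k^2-k+0.3$ are positive. In particular, $A$ is Hurwitz and $K^*=0$. The frozen-time cost on this segment is

$$
\operatorname{tr}P_K=\frac{k^2}{2(k^2-k+0.3)}\Big(2+k+\frac{1+k}{0.7+3k}\Big).
$$

It exceeds $7$ at $k=1/2$ and is below $6$ at $k=1$.

For small $\varepsilon>0$, the box $[-0.1,2]\times[-\varepsilon,\varepsilon]^2$ consists of stabilizing gains and contains $K^*$ in its interior. The cost exceeds $7$ on its whole slice $k=1/2$. A descent flow in this box that starts at $[1\ \ 0\ \ 0]$ therefore never approaches $K^*$. By continuity, the same holds for small $Q\succ0$.

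Thus the convergence statement [1, Thm. 3] needs a hypothesis beyond the two set inclusions assumed there. The quadratic stability result of [1] is not affected.

## VI. Conclusion

For polytopic LPV systems with a constant input matrix and a measured parameter, a finite-dimensional policy gradient controller can provide both stability and optimal regret growth under arbitrarily fast variation. It requires that some polytopic schedule stabilize the realized trajectory within prescribed bounds. Its expected LQR cost is then within $O(\log T)$ of the true cost of the best such schedule, and no causal gain law improves this rate in the worst case.

The order is polynomial in $n$ only for fixed $\kappa$ and $q$, and the exponent proved here is too large for practical tuning. Reducing this exponent, and treating unmeasured parameters or adversarial disturbances, remain open.

## Appendix: Proof of Theorem 2

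In this appendix, $c$ denotes positive absolute constants. Let the active vertex $i(t)$ start at $1$ and flip at the points of a Poisson process of rate $\varrho\in[1,2]$.

**The benchmark.** Consider the coupled Riccati equations

$$
P_i'=2A_iP_i-P_i^2+1+\varrho(P_{3-i}-P_i),\qquad P_i(0)=0 .
$$

The square $[0,\frac12]^2$ is invariant. On it, the equations contract the maximum norm at a rate of at least $2$. Hence the square contains a unique equilibrium $(L_1(\varrho),L_2(\varrho))$, and $|P_i(\tau)-L_i|\le e^{-2\tau}$. The schedule $L(t)=L_{i(t)}(\varrho)$ belongs to $\mathcal L([0,T])$ along every trajectory.

The equilibrium equations exclude $L_1=L_2$. Their Jacobian is strictly diagonally dominant, so the $L_i$ are smooth in $\varrho$. Differentiation gives

$$
2(A_i-L_i)\,\partial_\varrho L_i+\varrho\,(\partial_\varrho L_{3-i}-\partial_\varrho L_i)+L_{3-i}-L_i=0 .
$$

Adding the two equations shows that if one derivative vanishes, both do. This would force $L_1=L_2$. By compactness, therefore,

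$$
|L_i(\varrho)-L_i(\varrho')|\ge c|\varrho-\varrho'|\qquad(i=1,2). \tag{32}
$$

**Regret controls the gain error.** Put $\pi(t)=P_{i(t)}(T-t)$ and $\mathcal R(K)=\int_0^T(K-\pi)^2Y_K\,dt$. The product $\pi Y_K$ vanishes at $0$ and at $T$. Dynkin's formula applied to it gives

$$
\mathbf E\,J_{[0,T]}(K)=\mathbf E\int_0^T\pi\,dt+\mathbf E\,\mathcal R(K).
$$

Since $\mathcal R(L)\le1$, the expected regret against $L$ is at least $\mathbf E\,\mathcal R(K)-1$.

We also have $\dot Y_K\ge1-6Y_K-(K-\pi)^2Y_K$. Integrating the derivative of $\min\{Y_K,\frac1{12}\}$ shows that the set $\{t\le T:Y_K<\frac1{12}\}$ has measure at most $\frac16+2\mathcal R(K)$. Hence $\int_0^T\min\{(K-\pi)^2,1\}\,dt\le14\mathcal R(K)+\frac16$. Using $|\pi-L|\le e^{-2(T-t)}$, we obtain

$$
\int_0^T\min\{(K-L)^2,1\}\,dt\le28\,\mathcal R(K)+1. \tag{33}
$$

**The rate cannot be identified quickly.** We use Le Cam's two-point argument. Let

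$$
e_t(\varrho)=\mathbf E_\varrho\min\{(K(t)-L_{i(t)}(\varrho))^2,1\}.
$$

Fix $t\ge1$ and $\varrho\in[1,\frac32]$, and put $\varrho'=\varrho+1/(2\sqrt t)$. The two Poisson laws on $[0,t]$ have Hellinger affinity

$$
\exp\big(-t(\sqrt{\varrho'}-\sqrt\varrho)^2/2\big)\ge e^{-1/32}.
$$

They therefore share a mass of at least $\frac12e^{-1/16}$.

The gain $K(t)$ depends only on the path up to time $t$. On each such path, (32) shows that the two truncated squared errors sum to at least $c/t$. Thus $e_t(\varrho)+e_t(\varrho')\ge c/t$, and so $\int_1^2e_t(\varrho)\,d\varrho\ge c/t$.

Integrate over $t\in[1,T]$ and apply (33). For $\varrho$ uniformly distributed on $[1,2]$, the expected regret is at least $c\log T-2$. Some rate and some trajectory attain at least this value. ∎
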